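# Size-Independent $\ell_2$ Performance of Event-Triggered LPV Formations with Heterogeneous Scheduling on Undirected Graphs with Given Spectral Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal designs for event-triggered formations of linear parameter-varying (LPV) agents assume that all agents share one scheduling signal, and bound the $\ell_2$ gain independently of the number of agents. This paper determines when such a bound exists if every agent is scheduled separately. The setting is the class of all fixed, connected, undirected graphs with nonnegative weights and nonzero Laplacian eigenvalues in $[a,b]$, where $0<a<b$. The agents use scheduled state feedback with integral action, arbitrary estimators, and a local relative trigger of level $0<\sigma<b^{-2}$. One two-agent network is assumed stable. It is shown that the gain from references and disturbances to the state and performance output is bounded on this class if and only if the networks have a common exponential decay rate. No information on their overshoot is needed. Both properties are equivalent to a test on networks of bounded size with equal edge weights. When they hold, networks of at most $N$ agents determine the worst performance over all sizes up to $O(1/\log N)$. Examples show that no single test size serves all problem data, and that criteria based only on eigenvalue bounds reject some valid controllers.

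## I. Introduction

A formation controller should keep its guarantees when agents are added. For identical agents on an undirected graph, diagonalizing the Laplacian reduces the network to systems of the size of one agent [2], [3]. In [1] this is used to design event-triggered formation controllers for LPV agents, such as non-holonomic vehicles. The resulting $\ell_2$ bound holds for every estimator that maintains the trigger condition. It requires homogeneous scheduling, which a disturbance on a single vehicle already violates. That case is examined in [1] by simulation only.

Heterogeneous scheduling couples the Laplacian modes, including the agreement mode. In [4], [5] sufficient conditions of small size are derived for LPV networks in linear fractional form. In [6] local dissipativity and a small-gain argument give scalable sufficient conditions for practical synchronization. In [7] finite-horizon worst cases of distributed algorithms are computed independently of the number of agents, through a spectral relaxation that admits negative weights.

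In general, a common decay rate does not imply scalable performance. Predecessor-following strings have poles that do not depend on their length, while their gain can grow exponentially with it [8]. For switched systems, norms of products can be bounded through spectral radii [9], [10], but the constants depend on the dimension. I know of no earlier necessary and sufficient condition for size-independent $\ell_2$ performance of heterogeneously scheduled formations on graphs with given spectral bounds.

This paper gives such a condition for the control structure of [1], on the class of all fixed undirected graphs with given bounds on $\lambda_2$ and $\lambda_N$. The trigger level must be positive and satisfy the bound already implicit in [1], and one two-agent network must be stable. The contributions are:

1. If all networks of the class decay at a common rate, their overshoot and $\ell_2$ gain are bounded independently of their size. Hence the class admits no string instability unless its stability margin vanishes.
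2. The common rate can be certified, and the worst gain approximated, on networks of bounded size, with explicit orders for the errors. This gives a test that accepts exactly the uniformly stabilizing controllers that meet a strict gain specification.

The proof uses the interchangeability of estimators. Two relay agents are attached to a network with a large transient, and admissible estimation errors feed the transient back to its source. This turns it into exponential growth on another graph of the same class. The idea of closing a loop around a large gain comes from converse small-gain theorems [11]. Here the loop must be built from the given agents and undirected edges, within the spectral bounds.

Section II fixes the notation and Section III the problem. Section IV states the results, Section V gives the examples, and Section VI concludes. The theorems are proved in the appendix.

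## II. Preliminaries and Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$. The entrywise vector $p$-norm and its induced norm are written $\|\cdot\|_p$. The $i$th unit vector is $q_i$, and $\Pi_N=\mathbf 1_N\mathbf 1_N^\top/N$. Eigenvalues of symmetric matrices are ordered as $\lambda_1\le\lambda_2\le\cdots$.

A matrix $L$ acting on the agent index is identified with $L\otimes I$, and a constant agent matrix $B$ with $I\otimes B$. Scheduled matrices are collected as $\check A(\theta)=\operatorname{diag}(A(\theta^1),\dots,A(\theta^N))$.

Besides standard matrix analysis [12], the proofs use the Riesz–Thorin theorem, Hoeffding's inequality, and Markov's inequality [13]. The last states that a polynomial $P$ of degree $d$ satisfies $\max|P'|\le(2d^2/l)\max|P|$ on an interval of length $l$.

## III. Problem Formulation

### A. Agent Model

Agent $i$ and its controller are
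$$x^i_{k+1}=A_p(\theta^i_k)x^i_k+B_u(\theta^i_k)u^i_k+B_w(\theta^i_k)w^i_k,\qquad y^i_k=C_y(\theta^i_k)x^i_k,$$
$$u^i_k=F_x(\theta^i_k)x^i_k+F_\zeta(\theta^i_k)\zeta^i_k,\qquad \zeta^i_{k+1}=\zeta^i_k+\hat\eta^i_k .$$
All matrices are continuous on a compact set $\Theta$, which covers polytopic models. The values $\theta^i_k\in\Theta$ are arbitrary for every $i$ and $k$. With $\psi^i=(x^i,\zeta^i)\in\mathbb R^{n_\psi}$ and $A_x=A_p+B_uF_x$, put
$$A=\begin{bmatrix}A_x&B_uF_\zeta\\0&I\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad C=\begin{bmatrix}C_y&0\end{bmatrix}.$$

### B. Event-Triggered Formation Control

Let $\mathcal G$ be the set of Laplacians $L$ of undirected graphs with nonnegative weights, of any order $N\ge2$, such that $a\le\lambda_2(L)$ and $\lambda_N(L)\le b$. Let $\mathcal U_N\subset\mathcal G$ consist of those with at most $N$ nodes whose edges all have the same weight. These are unweighted graphs with a common coupling gain. Put $c=(a+b)/2$.

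With reference $r$ and estimation error $e=\hat y-y$, the estimated formation error and the performance output are
$$\hat\eta_k=L(r_k-y_k-e_k),\qquad z_{k+1}=-\alpha_zz_k+\beta_zL(r_k-y_k),$$
where $|\alpha_z|<1$ and $z_0=0$. The exogenous input is $f=(r,w)$. Transmissions maintain the local condition
$$\|e^i_k\|^2\le\sigma\|\hat\eta^i_k\|^2. \tag{1}$$
The sum $\sum_i\zeta^i_k$ is conserved. States are taken in the invariant subspace $X$ on which it is zero.

### C. Estimation

As in [1], guarantees must hold for all estimators, that is, for all error sequences satisfying (1). With $\delta=\sqrt\sigma$, condition (1) is equivalent to $e^i_k=\Delta^i_k\hat\eta^i_k$ for some matrix with $\|\Delta^i_k\|\le\delta$. Put $\Delta=\operatorname{diag}(\Delta^i)$. If $\delta b<1$, then
$$\psi_{k+1}=M(L,\theta_k,\Delta_k)\psi_k+B(I+L\Delta_k)^{-1}Lr_k+(\check B_w(\theta_k)w_k,0), \tag{2}$$
$$M(L,\theta,\Delta)=\check A(\theta)-B(I+L\Delta)^{-1}L\check C(\theta). \tag{3}$$
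Since $(I+L\Delta)^{-1}L=L(I+\Delta L)^{-1}$, both input terms in (2) lie in $X$. A *product of length $k$* is a product $\Phi$ of $k$ matrices (3) with the same $L$ and arbitrary admissible $\theta$ and $\Delta$.

### D. Problem Statement

The decay rate and the gain of a network are
$$\rho(L)=\lim_{k\to\infty}\ \sup_{\Phi\text{ of length }k}\|\Phi|_X\|^{1/k},\qquad \gamma(L)=\sup_{\theta,\Delta,\,f\ne0}\frac{\|z\|_{\ell_2}}{\|f\|_{\ell_2}}\bigg|_{\psi_0=0}.$$
By submultiplicativity, the limit is also the infimum over $k\ge1$. The network is stable if $\rho(L)<1$. Let $\rho_N,\gamma_N$ be the suprema over $\mathcal U_N$, and $\rho^*,\gamma^*$ the suprema over $\mathcal G$.

The problem is to characterize the controllers that stabilize all networks in $\mathcal G$ uniformly and achieve $\gamma^*<\gamma$ for a given $\gamma$.

## IV. Size-Independent Performance

*Assumption 1:* $0<a<b$ and $0<\sigma<b^{-2}$.

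*Assumption 2:* The two-agent network with $\lambda_2=c$ has a rate smaller than some $\rho_0<1$.

The inequality $\sigma\lambda_N^2<1$ is a principal-submatrix condition of the synthesis LMI in [1]. Below, $K$ denotes constants that depend only on the agent and controller matrices, $\Theta$, $\alpha_z$, $\beta_z$, $a$, $b$, $\sigma$ and $\rho_0$.

**Theorem 1.** *Under Assumptions 1 and 2 there is a $K$ such that the following holds for all $\rho\in[\rho_0,1]$ and $k\ge0$. If $\rho_N\le\rho$ for some $N\ge\exp(K(k+1)^2)$, then*
$$\|\psi_k\|\le K(k+1)^8\rho^k\|\psi_0\|$$
*for $f=0$, all $\psi_0\in X$, all scheduling signals, all estimators and all $L\in\mathcal G$ of any size.*

*Proof:* See the appendix.

For $\rho=1$, this says that stability of each network, even without a common margin, limits all transients to one polynomial in time.

**Theorem 2.** *Under Assumptions 1 and 2 there is a $K$ such that, with*
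$$\bar\rho_N=\max\{\rho_0,\rho_N\}+K\frac{\log\log N}{\sqrt{\log N}},\qquad N\ge3,$$
*the following are equivalent.*

*(i) $\sup_N\rho_N<1$.*

*(ii) There are $K'<\infty$ and $\rho'<1$ such that $\|\Phi|_X\|\le K'(\rho')^k$ for all $L\in\mathcal G$, all $k$ and all products of length $k$.*

*(iii) The $\ell_2$ gain from $f$ to $(\psi,z)$ is bounded uniformly over $\mathcal G$, all scheduling signals and all estimators.*

*(iv) $\bar\rho_N<1$ for some $N$.*

*Whenever $\bar\rho_N<1$, one has $\rho^*\le\bar\rho_N$. For every $\rho$ with $\max\{\rho_0,\rho^*\}\le\rho<1$ and every $N\ge2$,*
$$\gamma^*\le\frac K{(1-\rho)^9},\qquad 0\le\gamma^*-\gamma_N\le\frac K{(1-\rho)^{11}\log N}. \tag{4}$$
*Consequently, a controller satisfies (ii) and $\gamma^*<\gamma$ if and only if, for some $N$,*
$$\bar\rho_N<1\quad\text{and}\quad\gamma_N+\frac K{(1-\bar\rho_N)^{11}\log N}<\gamma. \tag{5}$$

*Proof:* See the appendix.

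Condition (i) may be verified with a different Lyapunov function for each graph. These functions need not be quadratic, and their conditioning may deteriorate arbitrarily with $N$.

If $\theta^i$ is a function of the state, as for a unicycle, the guarantees hold while $\theta^i\in\Theta$. The necessity statements refer to freely varying scheduling.

## V. Examples

**Proposition 1.** *There are polytopic agents and controllers satisfying Assumptions 1 and 2 with either of the following properties.*

*(a) For a prescribed $N_0$, on which the data depend, all networks in $\mathcal G$ with at most $N_0$ agents have rate at most $3/4$, but $\rho_N>2$ for some $N$.*

*(b) $\rho^*\le3/4$, but (3) is unstable for some symmetric matrix in place of $L$ whose kernel is spanned by $\mathbf 1$ and whose other eigenvalues lie in $[a,b]$.*

By (a), the test size must depend on the data. In (b), Theorem 2 gives a size-independent $\ell_2$ gain. No criterion that uses only the symmetry, kernel and eigenvalue bounds of $L$ can even certify stability.

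*Proof:* Let $n\ge4$ be a power of 4, and let $g>0$, $0<\kappa\le1/2$, $a=1-\kappa$ and $b=1+\kappa$. Take $x=(y_1,y_2,\xi)$, $y=(y_1,y_2)$ and $\zeta=(\zeta_1,\zeta_2)$, with blocks in $\mathbb R^n$. The plant is $x^+=u+w$. The feedback is chosen so that, for $w=0$,
$$y_1^+=\tfrac14\zeta_1+\theta v,\qquad y_2^+=\tfrac14\zeta_2-\zeta_1,\qquad \xi^+=y_2-\zeta_2,$$
where $v=\zeta_2+\xi$. Thus $v^+=y_2+\hat\eta_2$. The matrix $\theta$ ranges over the convex hull of all $g\,dq_i^\top$ with $d\in\{\pm1\}^n$, so $\|\theta\|_p\le gn^{1/p}$.

*Stability.* First let $L=I-\Pi_N$ and $\Delta=0$. On $X$, the mean of $y_2$ vanishes after one step, and $v^+=\Pi_Ny_2$. Hence $\theta$ acts only at the first two steps, on vectors that do not depend on it. The remaining dynamics are time-invariant, with eigenvalues $0$ and $1/2$. Products of length $k$ therefore have $p$-norm at most $K_0(1+gn^{1/p})(2/3)^k$ on $X$, with an absolute constant $K_0$.

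For general $L\in\mathcal G$ put $E=I-\Pi_N-L$. Note that $\|L\|_p\le3$ and $\|\Delta\|_p\le\sqrt{2n\sigma}$. Variation of constants gives an absolute $c_0>0$ such that
$$(1+gn^{1/p})\big(\|E\|_p+\sqrt{2n\sigma}\big)\le c_0\quad\Longrightarrow\quad\rho(L)\le\tfrac34. \tag{6}$$

*Instability.* Let $W$ be the Kronecker power of $I_4-\frac12\mathbf 1\mathbf 1^\top$ of order $n$. It is symmetric and orthogonal, with entries $\pm n^{-1/2}$ and positive diagonal. The matrix
$$S=I-\Pi_{2n}-\kappa W\otimes(I_2-\Pi_2)$$
has kernel spanned by $\mathbf 1$ and all other eigenvalues in $[a,b]$. It couples $n$ pairs of agents, and acts as $I-\kappa W$ on states that are opposite within each pair. Give pair $i$ the constant schedule $\theta^i=g\,d^iq_i^\top$, where $d^i=\sqrt n\,Wq_i$, and set $\Delta=0$.

On a mode with eigenvalue $1-t$, the transfer function from the term $\theta v$, viewed as an input, to $v$ is
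$$\varphi(\mu,t)=\frac{t(1-t)}{\mu(\mu-1)}\Big(\mu+\frac{1-t}{4(\mu-1)}\Big)^{-2}.$$
The inputs $\mu^kd^i$ thus have an exponential response in which the $i$th entry of $v^i$ is $\mu^k\chi(\mu)$, where
$$\chi(\mu)=\tfrac12\big[(\sqrt n+1)\varphi(\mu,\kappa)-(\sqrt n-1)\varphi(\mu,-\kappa)\big].$$
If $g\chi(\mu)=1$, this response is a closed-loop trajectory. Now $\chi(2)\ge\kappa\sqrt n/20$, and $\chi(\mu)\to0$ as $\mu\to\infty$. So there is a trajectory growing at a rate $\mu>2$ whenever $g\kappa\sqrt n>20$.

For (a), take $g=21$ and $\kappa=n^{-1/2}$. The off-diagonal entries of $S$ are $0$ or $-1/n$, so $S\in\mathcal U_{2n}$. Networks with at most $N_0$ agents have $\|E\|_\infty\le\kappa\sqrt{N_0}$. Hence (6) applies with $p=\infty$, for large $n$ and small $\sigma$.

For (b), take $g=n^{-1/4}$. Every $L\in\mathcal G$ has $\|E\|\le\kappa$ and $\|E\|_\infty\le5$, so $\|E\|_4\le\sqrt{5\kappa}$ by Riesz–Thorin. Choose $\kappa$ with $4\sqrt{5\kappa}\le c_0$, then $n>(20/\kappa)^4$, and then $\sigma$ small. Now (6) applies with $p=4$ on all of $\mathcal G$. ∎

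## VI. Conclusions

Under Assumptions 1 and 2, on the class of all fixed undirected graphs with given spectral bounds, a common decay rate is exactly what size-independent input-to-state $\ell_2$ performance requires. This holds for heterogeneous scheduling and arbitrary estimators, and it can be certified on networks of bounded size.

The results characterize valid controllers but do not supply a convex synthesis. The test sizes obtained are too large for practical computation, and their optimal order remains open.

## Appendix

Assumptions 1 and 2 are in force, and $K$ may increase from line to line. Fix $\theta^\circ\in\Theta$. Write $A^\circ=A(\theta^\circ)$, $C^\circ=C(\theta^\circ)$ and $M^\circ=I\otimes A^\circ-L\otimes BC^\circ$.

### A. Consequences of Two-Agent Stability

**Lemma 1.**

*(a) Products of $k$ matrices $A_x(\theta)$ have norm at most $K\rho_0^k$.*

*(b) There is a $\tau$ with $H:=C^\circ(A^\circ)^\tau B\ne0$ such that $C^\circ(M^\circ)^\tau B=I\otimes H$ for every square matrix $L$.*

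*(c) For $L\in\mathcal G$ and $\psi\in X$, one has $\|\zeta\|\le K\max_{0\le t<n_\psi}\|LC^\circ(M^\circ)^t\psi\|$.*

*Proof:* Two agents with equal $x$, equal scheduling and $\zeta=0$ evolve by $A_x$. This gives (a). Two agents with opposite states and schedule $\theta^\circ$ show that $A^\circ-cBC^\circ$ is Schur stable.

Let $\mathcal N$ be the unobservable subspace of $(A^\circ,C^\circ)$. On $\mathcal N$, the matrix $A^\circ$ agrees with $A^\circ-cBC^\circ$, so its trajectories tend to zero. They also keep $\zeta$ constant. Hence $\zeta=0$ on $\mathcal N$.

In particular, the range of $B$ is not contained in $\mathcal N$, so there is a least $\tau$ with $H\ne0$. In the expansion of $C^\circ(M^\circ)^\tau B$, every term containing $L$ has a factor $C^\circ(A^\circ)^jB=0$ with $j<\tau$. This proves (b).

For every $\lambda$, the quadratic form $\sum_{t<n_\psi}\|C^\circ(A^\circ-\lambda BC^\circ)^t\psi\|^2$ has kernel $\mathcal N$. By compactness it is at least $\|\zeta\|^2/K$ for $\lambda\in[a,b]$. Diagonalizing $L$ gives (c), because $\zeta$ has no agreement component. ∎

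### B. Realizing a Matrix by a Graph

Call a real symmetric matrix $S$ of order $\nu\ge2$ *$\varepsilon$-admissible* if its off-diagonal entries are nonpositive, $0\le\lambda_1(S)\le\varepsilon$, and its other eigenvalues lie in $[a,b]$. Its row sums are unrestricted.

**Lemma 2.** *Let $S$ be $\varepsilon$-admissible with $0<\varepsilon\le1/K$. There are $N\le(\nu/\varepsilon)^K$, $L\in\mathcal U_N$ and a partition of its nodes into $\nu$ groups such that*
$$LJ=JS',\qquad\|S'-S\|\le K\varepsilon,$$
*where the columns of $J$ are the normalized indicator vectors of the groups.*

Such partitions are called equitable [14]. If all agents in group $i$ use the values $\theta^i,\Delta^i$, then $M(L,\cdot)J=JM(S',\cdot)$. Thus $J$ maps trajectories for $S'$ isometrically to trajectories for $L$.

*Proof: Step 1 (a suitable kernel).* Let $S_1=S-\varepsilon\Pi_\nu$. All entries of $bI-S_1$ are at least $\varepsilon/\nu$, and its largest eigenvalue is at most $2b$. Its unit Perron vector $h$ therefore satisfies $h_i\ge\varepsilon/(2b\nu)$. Put
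$$\Lambda=4b^2\nu^2/\varepsilon^3,\qquad n_i=\lceil\Lambda h_i^2\rceil,\qquad D=\operatorname{diag}\big(h_i\sqrt{\Lambda/n_i}\big).$$
Since $\Lambda h_i^2\ge1/\varepsilon$, we have $\|D-I\|\le\varepsilon$. The matrix $S_2=D(S_1-\lambda_1(S_1)I)D$ is positive semidefinite and within $K\varepsilon$ of $S$. It annihilates the unit vector $\tilde h$ proportional to $(\sqrt{n_i})_i$. For $t$ a sufficiently large constant multiple of $\varepsilon$, the matrix
$$S_3=(1-t)S_2+tc(I-\tilde h\tilde h^\top)$$
has kernel spanned by $\tilde h$ and other eigenvalues in $[a+3\varepsilon,b-3\varepsilon]$. Its off-diagonal entries are nonpositive, and $\|S_3-S\|\le K\varepsilon$.

*Step 2 (a weighted graph).* Replace index $i$ by $n_i$ nodes. Let $J_1$ be the normalized indicator matrix of these groups, let $N_1=\sum_in_i$, and set
$$L_1=J_1S_3J_1^\top+(b-3\varepsilon)(I-J_1J_1^\top).$$
Then $L_1\mathbf 1=0$. The off-diagonal entries are $(S_3)_{ij}/\sqrt{n_in_j}$ between groups and $((S_3)_{ii}-b+3\varepsilon)/n_i$ within a group, and both are nonpositive. So $L_1$ is a Laplacian with nonzero eigenvalues in $[a+3\varepsilon,b-3\varepsilon]$. Its weights lie in $[0,b]$ and depend only on the groups. Since $L_1\succeq(a+3\varepsilon)(I-\Pi_{N_1})$ and $N_1\ge\Lambda\ge b/\varepsilon$, its diagonal part $D_1$ has entries in $[a+2\varepsilon,b-3\varepsilon]$.

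*Step 3 (equal weights).* Let $Q=\lceil(bN_1/\varepsilon)^4\rceil$. For each weight value $\omega$, choose $T_\omega\subset\mathbb Z_Q$ such that
$$\Big|\frac1Q\sum_{j\in\mathbb Z_Q}\big(b\,1_{T_\omega}(j)-\omega\big)\chi(j)\Big|\le\frac\varepsilon{N_1}\quad\text{for all characters }\chi .$$
Such a set exists. If each element is included independently with probability $\omega/b$, Hoeffding's inequality bounds the failure probability by $4Qe^{-\sqrt Q}<1$.

Replace each node $l$ by $\{l\}\times\mathbb Z_Q$. If $l\ne l'$ have weight $\omega$, join $(l,j)$ to $(l',j')$ by an edge of weight $b/Q$ whenever $j+j'\in T_\omega$. The resulting adjacency block has constant row sums. It differs from $\omega\Pi_Q$ by at most $\varepsilon/N_1$ in norm, because the singular values of the difference are the moduli displayed above. The new Laplacian therefore satisfies
$$\|L-L_1\otimes\Pi_Q-D_1\otimes(I-\Pi_Q)\|\le2\varepsilon .$$
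By Weyl's inequality, $L\in\mathcal U_{QN_1}$, and $QN_1\le(\nu/\varepsilon)^K$.

Group the nodes by their original index $i$. The number of neighbors that a node of one group has in any given group depends only on the two groups. Hence the range of $J=J_1\otimes\mathbf 1_Q/\sqrt Q$ is invariant under $L$, and $S'=J^\top LJ$ is within $2\varepsilon$ of $S_3$. ∎

### C. Closing a Transient into a Loop

**Lemma 3.** *Let $L_0\in\mathcal G$ have $\nu$ nodes, and let $m\ge0$ and $\rho\in[\rho_0,1]$. If $\rho_N\le\rho$ for some $N\ge(2^{m+1}\nu)^K$, then every product $\Phi$ of length $m$ for $L_0$ satisfies*
$$\|B^\top\Phi BL_0\|\le K(m+1)^6\rho^m .$$

*Proof:* By Lemma 1(c), it suffices to prove this bound for $Y=L_0C^\circ\Phi BL_0$. Appending fewer than $n_\psi$ factors $M^\circ$ to $\Phi$ only changes $K$. Fix output coordinates $i,j$, and let $Y_{ij}=(I\otimes q_i^\top)Y(I\otimes q_j)$. It suffices to bound this $\nu\times\nu$ matrix.

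Add two relay nodes, numbered 1 and 2. Extend the schedule of $\Phi$ to them by $\theta^\circ$ and $\Delta=0$. Then $\Phi(S)$ and $Y(S)$ are defined for every complex matrix $S$ of order $\nu+2$ in the convex set
$$\mathcal D=\{S:\ \delta\|S\|\le(1+\delta b)/2\}.$$

*Step 1 (the loop).* Let $D$ be a diagonal $0$–$1$ matrix and $E$ a real rank-one matrix of norm one. Then $\Delta=\delta D\otimes E$ is admissible, and (3) gives
$$M(S,\theta^\circ,\Delta)-M(S,\theta^\circ,0)=BS(\Gamma\otimes E)SC^\circ, \tag{7}$$
where $\Gamma=\delta D(I+\delta(\operatorname{tr}E)SD)^{-1}=D\Gamma D$.

Choose unit vectors $p,\tilde p$ with $\tilde p^\top Hp=\|H\|$. Let $G_1,\dots,G_4$ be the differences (7), with matrices $\Gamma_1,\dots,\Gamma_4$, for the following choices.

| | $D$ selects | $E$ |
|---|---|---|
| $G_1$ | relay 1 | $p\tilde p^\top$ |
| $G_2$ | the old nodes | $q_j\tilde p^\top$ |
| $G_3$ | the old nodes | $pq_i^\top$ |
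| $G_4$ | relay 2 | $p\tilde p^\top$ |

Define
$$R(S)=(M^\circ)^\tau G_4(M^\circ)^\tau G_3\,\Phi(S)\,G_2(M^\circ)^\tau G_1,\qquad F(S)=\operatorname{tr}R(S).$$
The matrix $R(S)$ has rank at most one. On $\mathcal D$, its norm and its Lipschitz constant are at most $K^{m+1}$. Because of the rank bound, the same holds for $F$, independently of $\nu$. Cyclicity of the trace and Lemma 1(b) give
$$F(S)=\|H\|^3(\Gamma_1)_{11}(\Gamma_4)_{22}(S^2)_{12}\;q_2^\top S^2\Gamma_3Y_{ij}(S)\Gamma_2S^2q_1. \tag{8}$$

*Step 2 (stability bounds the loop gain).* Let $S$ be $0$-admissible. Apply Lemma 2 with $\varepsilon=K^{-(m+1)}$, where $K$ is so large that $|F(S')-F(S)|\le\rho_0^m$. The resulting graph $L$ has at most $(2^{m+1}\nu)^K$ nodes, so $\rho(L)\le\rho$.

Copy the schedules to the groups to obtain a matrix $\tilde R$ with $\tilde RJ=JR(S')$. Its range lies in $X$. If $F(S')\ne0$, it is an eigenvalue of $R(S')$, and hence of $\tilde R|_X$. The $l$th power of $\tilde R$ is a signed sum of $16^l$ products of length $l(m+3\tau+4)$. So the spectral radius of $\tilde R|_X$ is at most $16\rho^m$. Therefore
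$$|F(S)|\le17\rho^m\quad\text{for every $0$-admissible }S. \tag{9}$$

*Step 3 (attaching the relays).* Let $u,v$ be nonnegative unit vectors supported on the old nodes, and let $h$ be the normalized indicator vector of those nodes. Put $\beta=(b-a)/12$ and
$$S_0=\operatorname{diag}(cI_2,L_0),\qquad V=uq_1^\top+vq_2^\top+q_1q_2^\top,$$
$$\tilde S(s)=(1-s)S_0+sc(I-hh^\top)-s\beta(V+V^\top).$$
Then $\|V+V^\top\|\le3$ and $\|\tilde S(s)-S_0\|\le3b|s|$.

The symmetric matrix $S_0$ has a simple eigenvalue $0$, and its other eigenvalues lie in $[a,b]$. Hence there is an $s_0\in(0,1)$, depending only on $a,b,\sigma$, with the following properties on a neighborhood of the complex disc $|s|\le s_0$. The matrix $\tilde S(s)$ has exactly one eigenvalue $\mu(s)$ of modulus below $a/2$. This eigenvalue is simple, hence holomorphic in $s$, and $|\mu(s)|\le3b|s|$. Finally,
$$S(s):=\tilde S(s)-\mu(s)I\in\mathcal D .$$

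For real $s\in[0,s_0]$, the matrix $S(s)$ is $0$-admissible. Indeed, its off-diagonal entries are nonpositive. The sum of the first two terms of $\tilde S(s)$ has one zero eigenvalue and the others in $[a+6\beta s,b-6\beta s]$. The third term and the shift by $\mu(s)$ each move the eigenvalues by at most $3\beta s$.

So $\phi(s)=F(S(s))$ is holomorphic and bounded by $K^{m+1}$ on the disc, and by (9) it is bounded by $17\rho^m$ on $[0,s_0]$. By Cauchy's estimates, its Taylor polynomial of degree $d$ approximates it on $[0,s_0/2]$ within $K^{m+1}2^{-d}$. This is at most $\rho_0^m$ for some $d$ with $3\le d\le K(m+1)$. Three applications of Markov's inequality to that polynomial give
$$|\phi'''(0)|\le K(m+1)^6\rho^m. \tag{10}$$

*Step 4 (reading off the transient).* At $s=0$, the two relays and the old network are decoupled. Up to terms of order $s^2$, the entry $(S^2)_{12}$ equals $-2c\beta s$, and the old-node parts of $S^2q_1$ and $S^2q_2$ equal $-\beta s(L_0+cI)u$ and $-\beta s(L_0+cI)v$. Thus (8) yields
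$$\phi(s)=-2c\beta^3\|H\|^3(\Gamma_1)_{11}(\Gamma_4)_{22}\,(v^\top Zu)\,s^3+O(s^4),$$
$$Z=(L_0+cI)\Gamma_3Y_{ij}\Gamma_2(L_0+cI).$$
Here all $\Gamma_l$ are evaluated at $s=0$, and $\Gamma_2,\Gamma_3$ are restricted to the old nodes. Since $\delta b<1$, the two scalar entries are at least $\delta/2$, and $\Gamma_2,\Gamma_3$ have inverses of norm at most $2/\delta$.

By (10), $|v^\top Zu|\le K(m+1)^6\rho^m$ for all nonnegative unit vectors $u,v$. Splitting arbitrary vectors into positive and negative parts bounds $\|Z\|$ by twice this quantity. Inverting the outer factors of $Z$ gives the bound on $\|Y_{ij}\|$. ∎

### D. Compressing a Trajectory

**Lemma 4.** *Let $m\ge1$ and $0<\varepsilon'\le1$. Consider a trajectory for some $L\in\mathcal G$ with $\psi_0=0$ and $\sum_{k<m}\|f_k\|^2\le1$. There are $N\le(2^m/\varepsilon')^{Km}$, $L'\in\mathcal U_N$ and a trajectory for $L'$ with $\psi'_0=0$ such that*
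$$\|r'_k\|\le\|r_k\|,\qquad\|w'_k\|\le\|w_k\|\qquad(k<m),$$
$$\|\zeta'_k\|\ge\|\zeta_k\|-\varepsilon',\qquad\|z'_k\|\ge\|z_k\|-\varepsilon'\qquad(k\le m).$$

*Proof:* Record the unit vector $h$ proportional to $\mathbf 1$, the signals $r_k-y_k$ and $e_k$ for $k<m$, and the signals $\zeta_k$ and $z_k$ for $k\le m$. Let $p^i\ne0$ collect their components at agent $i$. It has dimension at most $Km$, and $\sum_i\|p^i\|^2\le K^m$.

Partition the agents into cells such that, within each cell, the direction $p^i/\|p^i\|$ and the matrices $A(\theta^i_k)$, $B_w(\theta^i_k)$, $C(\theta^i_k)$, $\Delta^i_k$ for $k<m$ vary by at most $\varepsilon$. This is possible with $\nu$ cells, where $2\le\nu\le(K/\varepsilon)^{Km}$.

Let $U$ have one unit column per cell, supported on that cell and proportional there to $(\|p^i\|)_i$. Then $U^\top U=I$. Since the directions are nearly constant on cells, every recorded vector $\xi$ satisfies
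$$\|\xi-UU^\top\xi\|\le K^m\varepsilon. \tag{11}$$

Put $S=U^\top LU$. Its off-diagonal entries are nonpositive, because the columns of $U$ are nonnegative with disjoint supports. Interlacing gives $\lambda_1(S)\ge0$, $\lambda_2(S)\ge a$ and $\lambda_\nu(S)\le b$. From $Lh=0$ and (11), we get $\lambda_1(S)\le K^m\varepsilon$ when $K^m\varepsilon$ is small. Lemma 2 then provides $L'$, $J$ and $S'$ with $\|S'-S\|\le K^m\varepsilon$.

Give each cell the sequences $\theta$ and $\Delta$ of one of its members, and multiply the network equations of Section III by $U^\top$. By (11), $U^\top L\xi$ is within $K^m\varepsilon$ of $S'U^\top\xi$ for recorded $\xi$. Also, $U^\top$ intertwines block-diagonal matrices that are constant on cells with their versions on $\nu$ nodes. Hence the compressed signals satisfy the equations for $S'$ with input $U^\top f$, up to residuals of norm $K^m\varepsilon$.

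Since $\delta\|S'\|\le\delta b<1$, one step of these equations has gain at most $K$ from states and residuals. The exact solution for $S'$ therefore differs from the compressed signals by at most $K^m\varepsilon$ up to time $m$. By (11), compression reduces $\|\zeta_k\|$ and $\|z_k\|$ by at most $K^m\varepsilon$.

Lift the exact solution by $J$, and take $\varepsilon=\varepsilon'K^{-m}$ with $K$ sufficiently large. The size of $L'$ is at most $(\nu/\varepsilon)^K\le(2^m/\varepsilon')^{Km}$. ∎

### E. Proof of Theorem 1

Let $L\in\mathcal G$, let $\Phi$ have length $m\le k$, and let $\xi$ be a unit vector in the range of $L$. Start from rest with $r_0=aL^\dagger\xi$, $\Delta_0=0$ and all other inputs zero. Then $\|r_0\|\le1$ and $\psi_1=aB\xi$. Continue with the schedule of $\Phi$.

Apply Lemma 4 with horizon $m+1$ and $\varepsilon'=\rho_0^m$. The new network has at most $\exp(K(m+1)^2)$ agents. Its only nonzero input is $r'_0$, so $\psi'_1=BL'\xi'$ with $\|\xi'\|\le K$. For a sufficiently large constant in the hypothesis of the theorem, Lemma 3 applies to $L'$ and bounds $\|\zeta'_{m+1}\|$. Hence
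$$\|B^\top\Phi B\xi\|\le K(m+1)^6\rho^m. \tag{12}$$

Now take $\psi_0\in X$ and $f=0$. Let $\Phi_{j,l}$ be the transition matrix from time $l$ to time $j$. Define $\bar x_0=x_0$ and $\bar x_{j+1}=\check A_x(\theta_j)\bar x_j$. Put
$$\xi_0=\zeta_0,\qquad\xi_{j+1}=-(I+L\Delta_j)^{-1}L\check C_y(\theta_j)\bar x_j .$$
Induction gives
$$\psi_j=(\bar x_j,0)+\sum_{l=0}^j\Phi_{j,l}B\xi_l. \tag{13}$$
Each $\xi_l$ lies in the range of $L$, and $\|\bar x_l\|+\|\xi_l\|\le K\rho_0^l\|\psi_0\|$ by Lemma 1(a). By (12), $\|\zeta_j\|\le K(j+1)^7\rho^j\|\psi_0\|$ for $j\le k$. Variation of constants in $x_{j+1}=\check A_xx_j+\check B_u\check F_\zeta\zeta_j$ then gives $\|x_k\|\le K(k+1)^8\rho^k\|\psi_0\|$. ∎

### F. Proof of Theorem 2

*The equivalences.* Theorem 1 gives (i)⇒(ii), and (ii)⇒(i) is immediate. Equation (2), stability of the output filter and Young's inequality give (ii)⇒(iii).

Assume (iii). The impulse used in the previous proof shows that $\sum_{j\ge l}\|\Phi_{j,l}B\xi\|^2\le K_1\|\xi\|^2$ for $\xi$ in the range of $L$, uniformly over networks and schedules. By (13) and Minkowski's inequality, $\sum_j\|\psi_j\|^2\le K_2\|\psi_0\|^2$ for all unforced trajectories in $X$, with a uniform $K_2>1$. The tails $V_k=\sum_{j\ge k}\|\psi_j\|^2$ thus satisfy $V_k\le K_2(V_k-V_{k+1})$. Hence $\|\psi_k\|^2\le K_2(1-1/K_2)^k\|\psi_0\|^2$, which is (ii).

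Clearly (i)⇒(iv). Conversely, suppose $\rho=\max\{\rho_0,\rho_N\}\le1$. For large $N$, apply Theorem 1 with $k=\lfloor\sqrt{(\log N)/K}\rfloor-1$. Since the rate is an infimum over lengths,
$$\rho^*\le\big(K(k+1)^8\big)^{1/k}\rho\le\rho+K\frac{\log\log N}{\sqrt{\log N}}.$$
The finitely many remaining $N\ge3$ are covered by enlarging $K$, because the matrices (3) are uniformly bounded. Thus $\rho^*\le\bar\rho_N$, and (iv)⇒(i).

*The gain bounds.* Fix $L$, $\theta$ and $\Delta$, and let $T$ be the resulting causal linear map from $f$ to $z$. By Theorem 1 and stability of the filter, its blocks satisfy $\|T_{kj}\|\le t_{k-j}$ for a sequence with
$$\sum_dt_d\le K(1-\rho)^{-9},\qquad\sum_dd^2t_d\le K(1-\rho)^{-11}.$$
The first sum gives the first bound in (4).

The second bound follows by a standard localization in time. Let $\omega$ be a sampled half sine wave supported on $m$ consecutive integers, with $\sum_k\omega_k^2=1$ and $\sum_k(\omega_{k+1}-\omega_k)^2\le K/m^2$. Let $\Omega_l$ denote multiplication by $\omega_{\cdot-l}$, and put $T'=\sum_{l\in\mathbb Z}\Omega_lT\Omega_l$. Then
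$$(T-T')_{kj}=\tfrac12\sum_l(\omega_{k-l}-\omega_{j-l})^2\,T_{kj}.$$
The scalar factor is at most $K(k-j)^2/m^2$, so $\|T-T'\|\le K(1-\rho)^{-11}/m^2$.

Since $\sum_l\Omega_l^2=I$, the Cauchy–Schwarz inequality bounds $\|T'\|$ by the largest gain of $T$ on a window of length $m$. By Lemma 4 with $\varepsilon'=m^{-3}$, this gain is at most $\gamma_N+K/m^2$ whenever $N\ge\exp(Km^2)$. Choosing $m$ of order $\sqrt{\log N}$ proves the second bound in (4) for large $N$. For the remaining $N$ it follows from the first.

Finally, (5) implies (ii) and $\gamma^*<\gamma$, by (iv) and by (4) with $\rho=\bar\rho_N$. Conversely, suppose (ii) holds and $\gamma^*<\gamma$. Then $\bar\rho_N$ converges to a number below one and $\gamma_N\le\gamma^*$, so (5) holds for all large $N$. ∎
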